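\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\def \R {\mathbb{R}}
\def \E {\mathbb{E}}
\def \P {\mathbb{P}}
\def \D {\mathcal{D}}
\def \I {\mathcal{I}}
\def \J {\mathcal{J}}
\def \M {\mathcal{M}}
\def \x {\bm{x}}
\def \ind {\mathbb{I}}
\def \bin {\mathrm{bin}}

\begin{document}

\title{Optimality of Local Uncertainty Sampling among\\ All Summaries of a Labeled Dataset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large labeled dataset often has to be reduced before anyone knows which models will be fitted to it. Subsampling is one way to do this; sketching, quantization and synthetic data are others. We determine the smallest number of bits in \emph{any} summary from which every multi-class logistic model can be estimated with at most $\gamma$ times the full-data variance. For $n$ records of $d$ bits drawn from an arbitrary distribution, with $\log n=o(d)$, the answer is the code length of the subsample drawn by the local uncertainty sampling (LUS) rule of Han, Tan, Yang and Zhang, up to $o(nd)$. If the features are uniform and the models contain only interactions of a fixed order $k\geq3$, there is a threshold at $n\asymp d^{k-1}$. Above it, $o(nd)$ bits retain full efficiency. Below it, no summary is asymptotically even $0.1\%$ shorter than the LUS subsample, and for $\gamma\geq2.3$ we find the optimal constant exactly.
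\end{abstract}

\section{Introduction}\label{sec:intro}

Labeled datasets are now routinely too large to be stored, shipped and refitted in full. They are therefore reduced, and the reduction is usually carried out once, before it is known which models will be tried. The oldest method is to keep a subsample. One may instead store random projections, quantized records, tables of moments, or a synthetic dataset produced by distillation \cite{wang2018dd}. All of these methods can be compared on a common scale: the number of bits they need in order to guarantee a given variance. Recent experiments find that distilled datasets often do no better than well-chosen subsets \cite{mittal2026}, which raises the question of whether anything can.

This paper answers that question for multi-class logistic models with high-dimensional features. We compute the minimum number of bits over all methods of data reduction, and show that a known subsampling rule attains it.

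The rule descends from case-control sampling \cite{prentice1979}, which thins a frequent class. Fithian and Hastie \cite{fithian2014} made the thinning depend on the features. Their local case-control method discards most of the binary labels that a pilot model predicts well, and only doubles the variance. Han, Tan, Yang and Zhang \cite{han2020} treated $K$ classes and any target variance factor $\gamma$. Let $q(\x)$ be the largest class probability at $\x$, or $1/2$ if that is larger. For $\gamma\geq2$, their \emph{local uncertainty sampling} (LUS) keeps a fraction $\E[4q(1-q)]/\gamma$ of the data. The acceptance probabilities do not involve the form of the model, so one subsample achieves the factor $\gamma$ for all correctly specified models at once. Han et al.\ prove that LUS is never worse than uniform sampling. They give no lower bound.

Later work has established optimality in two restricted senses. For a given model and an inverse probability weighted estimator, the best acceptance probabilities are known \cite{wang2018osmac,shen2021}. For given acceptance probabilities, the conditional likelihood estimator is the best in a class of unbiased estimating equations \cite{wangkim2022}. In both cases the reduction is assumed to be a subsample.

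Lower bounds for unrestricted summaries come from the study of data structures. The closest work is that of Liberty, Mitzenmacher, Thaler and Ullman \cite{liberty2016}. They show that, on worst-case databases, uniform row sampling is an optimal sketch of $k$-item frequencies up to constant or iterated logarithmic factors. Their bound for estimating frequencies to accuracy $\varepsilon$ requires $\varepsilon^{-2}$, the analogue of our $n$, to lie below $d^{k-2}$. A crossover at $d^{k-1}$ appears in their results on deciding whether an itemset is frequent. Dexter, Drineas and Khanna \cite{dexter2024} bound the worst-case space needed to approximate a logistic loss. Barnes, Han and \"Ozg\"ur \cite{barnes2020} bound the Fisher information of quantized observations and deduce minimax rates. These results concern orders of magnitude. For a fixed level of imbalance, LUS and uniform sampling differ by a constant factor, so identifying the best method requires the exact constant. We know of no earlier result that provides it.

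We use two arguments. The first shows that every summary hides a subsample of no greater code length, and that for most models the summary is no more informative than this subsample. It adapts the idea of presampling in cryptography \cite{unruh2007} and of density-restoring partitions in communication complexity \cite{goos2017}. The second handles interactions of fixed order, where a partly stored record is still useful and records may be coded jointly. It compares two independent draws of the dataset from its posterior given the summary. Weak similarities between the two draws are controlled by a calculation like the one behind the capacity $d^{k-1}$ of higher-order associative memories \cite{newman1988}. Strong similarities are charged to the length of the summary, after an energy increment step in the style of the regularity lemma \cite{tao2006}.

The results are the following:
\begin{itemize}
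\item for every distribution of the features and labels and every $\gamma>1$, the LUS subsample is, to first order, the shortest summary that achieves the variance factor $\gamma$ for all models. This holds both for regular estimators and in the local minimax sense. For regular estimators, models with one interaction of order slightly above $\log n$ already force this length;
\item for uniform features and interactions of a fixed order $k\geq3$, subsampling remains optimal, up to an explicit constant $c_k\in(0.999,1)$, throughout the range $n=o(d^{k-1})$. The constant is exact for $\gamma\geq2.3$, and the conclusion fails once $n/d^{k-1}\to\infty$.
\end{itemize}

\section{Preliminaries of Multi-Class Logistic Regression}\label{sec:prelim}

The data are $n$ independent pairs $(\x_i,y_i)\in\{-1,1\}^d\times\{1,\ldots,K\}$. Any feature vector stored in $d$ bits has this form. The numbers $K\geq2$ and $\gamma>1$ are fixed, and $n\to\infty$. The dimension and the distribution may depend on $n$, and we assume throughout that $\log n=o(d)$. We write $\log$ for the logarithm to base $2$, $h_2$ for the binary entropy, $I(\cdot\,;\cdot)$ for mutual information in bits, and $\ind$ for an indicator.

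Fix a baseline distribution $\D$, with feature marginal $P(\x)$ and class probabilities $p(\x,y)=\P(Y=y\mid\x)$. It plays the role of the pilot, and $\E$ refers to it unless stated otherwise. The code length of a record and its normalized version are
\[
\ell(\x)=\log\frac1{P(\x)},\qquad \lambda(\x)=\min\{1,\ell(\x)/d\}.
\]

A \emph{model} is a uniformly bounded sequence of real functions $\phi=\phi_n(\x,y)$. It defines the logistic family
\begin{equation}\label{eq:model}
p_\theta(\x,y)=\frac{p(\x,y)e^{\theta\phi(\x,y)}}{\sum_{c=1}^K p(\x,c)e^{\theta\phi(\x,c)}},\qquad\theta\in\R.
\end{equation}
Its score and Fisher information at $\theta=0$ are
\begin{equation}\label{eq:score}
s(\x,y)=\sum_{c=1}^K\phi(\x,c)\big[\ind(y=c)-p(\x,c)\big],\qquad \I(\phi)=\E s^2 .
\end{equation}
The full-data asymptotic variance is $1/\I(\phi)$. One parameter is enough for our purpose. The lower bounds only become easier if larger models are added, and the upper bound for LUS in vector models is the subject of \cite{han2020}.

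As usual in regression, the law of the features is a nuisance. For $h\in\R$ and a uniformly bounded sequence $g=g_n(\x)$, let $\D_{h,g}$ be the distribution with feature marginal proportional to $P(\x)e^{g(\x)/\sqrt n}$ and class probabilities $p_{h/\sqrt n}$.

We write $\M_{all}$ for the class of all models. To define smaller classes, put $x_S=\prod_{l\in S}x_l$ for $S\subset\{1,\ldots,d\}$, and let
\[
\bin_r(\x)=\big(\lfloor2^rp(\x,1)\rfloor,\ldots,\lfloor2^rp(\x,K)\rfloor,\lfloor2^r\lambda(\x)\rfloor\big).
\]
The class $\M_k$ consists of the models
\begin{equation}\label{eq:Mk}
\phi(\x,y)=\psi(\bin_r(\x),y)\,x_S,\qquad|S|\leq k,
\end{equation}
where $S$ may depend on $n$ but $r$ and $\psi$ may not. Such a model adds one interaction to the baseline, with an effect that can vary across the classes and across finitely many strata.

Finally we recall the LUS rule \cite{han2020}. Let $q=q(\x)=\max\{1/2,\max_yp(\x,y)\}$. If $q=1/2$, the acceptance probability is $a(\x,y)=1/\gamma$ for all $y$. Otherwise it equals $\alpha_1$ for the most probable class and $\alpha_0$ for the others. These values, and the mean acceptance probability $\bar a(\x)=\sum_yp(\x,y)a(\x,y)$, are
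\begin{equation}\label{eq:lus}
(\alpha_1,\ \alpha_0,\ \bar a)=
\begin{cases}
\Big(\dfrac{2(1-q)}\gamma,\ \dfrac{2q}\gamma,\ \dfrac{4q(1-q)}\gamma\Big),&\gamma\geq2q,\\[3mm]
\Big(\dfrac{1-q}{\gamma-q},\ 1,\ \dfrac{\gamma(1-q)}{\gamma-q}\Big),&\gamma<2q.
\end{cases}
\end{equation}

\section{Summary based Estimation}\label{sec:method}

We consider all procedures with the following two stages:
\begin{enumerate}
\renewcommand{\labelenumi}{(\theenumi)}
\item a curator sees the whole dataset and an independent random seed, and writes a word from a binary prefix code. The seed and the word form the \emph{summary} $W$. Its \emph{size} $L$ is the expected length of the word under $\D$;
\item an analyst chooses a model $\phi$ and estimates $\theta$ from $W$.
\end{enumerate}
Both parties know $\D$ and have unlimited computing power. The curator does not know $\phi$. Subsamples, weighted coresets, sketches, synthetic datasets and trained networks are all summaries. With $X=(\x_1,\ldots,\x_n)$, the only property of the size used in our lower bounds is $I(X;W)\leq L$.

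We measure accuracy by the asymptotic variance of regular estimators \cite[Chapter 8]{vdv1998}. Section~\ref{sec:minimax} treats arbitrary estimators. Subsequences enter the definition only because $\D$ depends on $n$.

\begin{defn}\label{def:eff}
A summary is \emph{$\gamma$-efficient} for a class $\M$ if every $\phi\in\M$ has an estimator $\hat\theta(W)$ with the following property. Each subsequence along which $\I(\phi)\to\I_\infty>0$ has a further subsequence along which
\[
\sqrt n\,\hat\theta-h\xrightarrow{d}G\quad\text{under }\D_{h,g},\text{ for all $h$ and $g$},
\]
where the law $G$ does not depend on $(h,g)$ and has variance at most $\gamma/\I_\infty$.
\end{defn}

The analysis rests on the following quantities, defined for a bounded real or vector valued function $\phi$:
\begin{equation}\label{eq:J}
V(\phi)=\frac1{\sqrt n}\sum_{i=1}^n\big[\phi(\x_i,y_i)-\E\phi\big],\qquad
\J(W,\phi)=\E\big|\E[V(\phi)\mid W]\big|^2 .
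\end{equation}
For real $\phi$, this is the Fisher information that $W$ carries about $h$, at $h=0$, when $\D$ is tilted by $e^{h\phi/\sqrt n}$; compare \cite[Lemma 1]{barnes2020}. By Jensen's inequality, $\J$ can only increase when $W$ is enlarged.

\section{Asymptotic Analysis}\label{sec:theory}

This section states the results. Their proofs are in Appendix~\ref{appendix:proof}. The benchmark is the expected code length of the records kept by LUS,
\[
L_{LUS}=n\,\E\big[\bar a(\x)\,\ell(\x)\big].
\]

\subsection{Optimal Size of a Summary}

\begin{thm}[Optimality of LUS]\label{thm:main}
Let $\D$ be arbitrary, and let $k=k_n\leq d$ satisfy $\log n=o(k)$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\theenumi)}
\item The LUS summary of Algorithm~\ref{algo} is $\gamma$-efficient for $\M_{all}$ and has size at most $L_{LUS}+O(n)$.
\item Every summary that is $\gamma$-efficient for $\M_k$, and hence every summary that is $\gamma$-efficient for $\M_{all}$, has size
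\[
L\geq L_{LUS}-o(nd).
\]
\end{enumerate}
\end{thm}

Part (1) restates the guarantee of \cite{han2020} in our setting. Part (2) is the new statement. It shows that both branches of Eq.~\eqref{eq:lus} are limits on data compression itself. For example, if $q\equiv0.99$, then a doubled variance requires $1.98\%$ of the bits needed to encode the whole dataset, and a variance factor of $1.1$ requires $10\%$. If no class ever has probability above $1/2$, then uniform subsampling cannot be improved by any method.

The theorem concerns summaries that must serve every model in the class at the scale $n^{-1/2}$. It does not prevent a curator from storing the score of one known model, or from reporting a few very large effects. The error term is additive, so the lower bound has content when $L_{LUS}$ is of order $nd$.

The reason that subsampling is optimal is the following structural fact.

\begin{prop}[The Subsample Hidden in a Summary]\label{prop:hidden}
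Let $\epsilon=\epsilon_n\geq0$ tend to zero. For every summary $W$ of size $L$ there is a function $\bar W$ of $W$ and the data that determines $W$, all the labels, a set $A\subset\{1,\ldots,n\}$ and the records $(\x_i)_{i\in A}$, such that
\begin{enumerate}
\renewcommand{\labelenumi}{(\theenumi)}
\item $\E\sum_{i\in A}\ell(\x_i)\leq L+o(nd)$;
\item for $i\notin A$, every Hamming ball of radius $\epsilon d$ contains $\x_i$ with conditional probability at most $n^{-3}$ given $\bar W$.
\end{enumerate}
\end{prop}

The records in $A$ are paid for in full. The others are so poorly located that they say almost nothing about a typical interaction of high order. What remains is to choose the best subsample, and Lemma~\ref{lem:lus} gives a dual certificate for that problem. The certificate also explains the role of $1/2$: the class probabilities are the side lengths of a closed planar polygon exactly when none of them exceeds $1/2$.

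\subsection{Interactions of Fixed Order}

When $k$ is fixed, a noisy copy of a record still carries information about every $x_S$, and Proposition~\ref{prop:hidden} is no longer enough. Define
\begin{equation}\label{eq:ck}
R(\rho)=1-h_2\Big(\frac{1-\sqrt\rho}2\Big),\qquad c_k=\min_{0<\rho\leq1}\frac{R(\rho)}{\rho^k},
\end{equation}
and let $\rho_k$ attain the minimum. Here $R(\rho)$ is the number of bits per coordinate needed to store a uniform record with squared correlation $\rho$. Lemma~\ref{lem:R} shows that $0.999<c_k<1$ and $\rho_k^k>0.88$ for all $k\geq3$. Numerically, $c_3\approx0.9996$.

\begin{thm}[Threshold and Exact Constant]\label{thm:fixed}
Fix $k\geq3$. Let $P$ be uniform and the class probabilities arbitrary, so that $L_{LUS}=nd\,\E\bar a$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\theenumi)}
\item If $n=o(d^{k-1})$, every summary that is $\gamma$-efficient for $\M_k$ has size
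\[
L\geq c_kL_{LUS}-o(nd).
\]
\item If $\gamma\geq2/\rho_k^k$, and in particular if $\gamma\geq2.3$, the quantized LUS summary of Section~\ref{sec:algo} is $\gamma$-efficient for $\M_k$ and has size at most $c_kL_{LUS}+o(nd)$.
\item If $n/d^{k-1}\to\infty$, there is a summary of size $o(nd)$ that satisfies Definition~\ref{def:eff} for $\M_k$ with $\gamma$ replaced by $1$.
\end{enumerate}
\end{thm}

Part (3) is elementary, since the curator can store all moments up to order $k$. Part (1) says that until this becomes affordable, nothing is appreciably better than subsampling. In particular, joint coding of the records gains nothing over the record-by-record code in part (2).

For $K=2$ and $\gamma\geq2$ the proof needs no strata. It uses only the models that add the single regressor $x_S$ to the baseline log-odds. Thus, when $n=o(d^2)$, an analyst who may want to add one three-way interaction already forces $99.9\%$ of the LUS length.

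The lower bound comes from an inequality that makes no reference to estimators.

\begin{prop}[Information Inequality]\label{prop:info}
Let $P$ be uniform, let $k\geq3$ be fixed and let $n=o(d^{k-1})$. For every uniformly bounded $b=b_n(\x,y)\in\R^2$ and every summary of size $L$,
\begin{equation}\label{eq:info}
\binom dk^{-1}\sum_{|S|=k}\J(W,b\,x_S)\leq\frac{L}{c_k\,nd}+\E\big(|b|^2-1\big)_++o(1).
\end{equation}
\end{prop}

Taking $b=(1,0)$ gives a statement about unlabeled data: $L$ bits explain at most a fraction $L/(c_knd)+o(1)$ of the variance of the empirical moments of order $k$.

\subsection{Estimators That Are Not Regular}\label{sec:minimax}

A summary might be uninformative at the baseline and informative nearby, and a non-regular estimator could exploit this. For the class of all models, it does not help. Call a summary \emph{minimax $\gamma$-efficient} if, for every $\phi\in\M_{all}$ and every $H<\infty$,
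\begin{equation}\label{eq:minimax}
\limsup_{n\to\infty}\ \I(\phi)\ \inf_{\hat\theta}\ \sup_{|h|\leq H,\ \|g\|_\infty\leq H}\E_{h,g}\big(\sqrt n\,\hat\theta(W)-h\big)^2\leq\gamma .
\end{equation}

\begin{thm}[Minimax Optimality]\label{thm:minimax}
For arbitrary $\D$, the LUS summary is minimax $\gamma$-efficient, and every minimax $\gamma$-efficient summary has size at least $L_{LUS}-o(nd)$.
\end{thm}

\section{Optimal Summarization Algorithm}\label{sec:algo}

Algorithm~\ref{algo} draws the LUS subsample and encodes it without loss. The estimator is one inverse probability weighted step from the baseline. We use it because its analysis is short; weighted estimators for such designs are studied in \cite{shen2021}. If no code for $P$ is available, the records can be stored as they are, at a cost of $nd\,\E\bar a+O(n)$ bits.

\begin{algorithm}[ht]
\caption{The LUS Summary and Its Estimator.}\label{algo}
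\begin{algorithmic}[1]
\STATE Draw independent $z_i\sim\text{Bernoulli}(a(\x_i,y_i))$, with $a$ from Eq.~\eqref{eq:lus}, and write $z_1,\ldots,z_n$.
\STATE For each $i$ with $z_i=1$, write $y_i$ and the Shannon codeword of $\x_i$, of length $\lceil\ell(\x_i)\rceil$.
\STATE Given a model $\phi$ with score $s$, output
\begin{equation}\label{eq:est}
\hat\theta=\frac1{n\,\I(\phi)}\sum_{i:z_i=1}\frac{s(\x_i,y_i)}{a(\x_i,y_i)} .
\end{equation}
\end{algorithmic}
\end{algorithm}

The \emph{quantized LUS summary} keeps slightly more records and stores each slightly less accurately. Put $v=(1-\sqrt{\rho_k})/2$. Fix a set $\mathcal C\subset\{-1,1\}^d$ of size $2^{dR(\rho_k)+O(\log d)}$ such that every point of the cube is within Hamming distance $vd$ of $\mathcal C$. A random set of this size works, by a union bound. The summary is built as follows:
\begin{enumerate}
\renewcommand{\labelenumi}{(\theenumi)}
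\item run step 1 of Algorithm~\ref{algo} with $\gamma\rho_k^k$ in place of $\gamma$;
\item for each kept record, take from the seed an independent uniform signed permutation $\sigma_i$ of the coordinates, and write the index of the point $\bm c_i\in\mathcal C$ nearest to $\sigma_i\x_i$;
\item also write $\bin_{\lceil\log n\rceil}(\x_i)$, and the $K$ numbers $[\ind(y_i=c)-p(\x_i,c)]/a(\x_i,y_i)$ to accuracy $1/n$.
\end{enumerate}
The analyst decodes $\tilde{\x}_i=\sigma_i^{-1}\bm c_i$. For a model of the form \eqref{eq:Mk}, the estimator is Eq.~\eqref{eq:est} with the factor $x_{i,S}$ in the score replaced by $\tilde x_{i,S}/\nu$, where $\nu=\E[\tilde x_{i,S}\,x_{i,S}]$.

\section{Conclusion}

We have computed the number of bits needed to summarize a high-dimensional labeled dataset when the model is chosen afterwards. For a rich class of models the answer is the length of the LUS subsample, whatever the distribution. For uniform features and interactions of fixed order $k\geq3$, the same is true to within $0.1\%$ until the sample size reaches order $d^{k-1}$, after which moments are far cheaper. Hence a large gain over subsampling must come from restricting the models, from weakening the guarantee, or from having enough data to cross this threshold.

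Several questions remain. We have not determined the optimal size in the window $n\asymp d^{k-1}$, or for $k=2$ and $n=o(d)$. Theorem~\ref{thm:fixed} is proved only for uniform features and regular estimators, and for $\gamma<2/\rho_k^k$ it leaves the constant between $c_k$ and $1$. It would also be useful to have a version with relative error, covering rare-event problems in which $\E\bar a\to0$.

\clearpage
\appendix

\section{Proofs}\label{appendix:proof}

We begin with three lemmas. The first contains the variance bound for LUS and the matching dual certificate. We use the convention $0/0=0$.

\begin{lem}\label{lem:lus}
\begin{enumerate}
\renewcommand{\labelenumi}{(\theenumi)}
\item For all $\x,y,c$ we have $|\ind(y=c)-p(\x,c)|\leq\gamma a(\x,y)$. For every model, $\E[s^2/a]\leq\gamma\,\I(\phi)$.
\item For every $\omega>0$ there are $r$ and an $\R^2$-valued $\psi$, depending only on $(\omega,K,\gamma)$, such that $b=(b^1,b^2)=\psi(\bin_r(\x),y)$ vanishes when $\lambda(\x)<2^{-r}$, and
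\begin{equation}\label{eq:cert}
\frac{\I(b^1)+\I(b^2)}\gamma-\E\big(|b|^2-\lambda\big)_+\geq\E[\bar a\lambda]-\omega .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(1) Fix $\x$. The cases $q=1/2$ and $q=1$ are immediate. Otherwise both branches of Eq.~\eqref{eq:lus} satisfy
\[
\frac{1-q}{\alpha_1}+\frac q{\alpha_0}=\gamma,\qquad\alpha_0\geq\frac1\gamma,
\]
which gives the first claim. Write the score of the most probable class as $(1-q)\Delta$. Conditionally on the other classes, $s$ has mean $-q\Delta$ and some variance $v$. Hence
\[
\E[s^2/a\mid\x]=q(1-q)\Delta^2\Big(\frac{1-q}{\alpha_1}+\frac q{\alpha_0}\Big)+\frac{(1-q)v}{\alpha_0}
\leq\gamma\big[q(1-q)\Delta^2+(1-q)v\big]=\gamma\,\E[s^2\mid\x].
\]

(2) For a probability vector $p$ and $\beta_1,\ldots,\beta_K\in\R^2$, put
\[
F(p,\beta)=\frac1\gamma\Big(\sum_yp_y|\beta_y|^2-\Big|\sum_yp_y\beta_y\Big|^2\Big)-\sum_yp_y\big(|\beta_y|^2-1\big)_+ .
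\]
Regard $\bar a$ as a function of $p$. We construct $\beta=\beta(p)$ with $F(p,\beta)=\bar a(p)$.

Suppose that all $p_y\leq1/2$. Let $j$ be the first index with $p_1+\cdots+p_j>1/2$. The three numbers $\sum_{y<j}p_y$, $p_j$ and $\sum_{y>j}p_y$ are at most $1/2$ and add up to one, so they are the sides of a possibly degenerate triangle. The directions of its sides give unit vectors $\beta_y$ with $\sum_yp_y\beta_y=0$. Then $F=1/\gamma$.

Suppose that $q>1/2$. Put $\beta_y=(1,0)$ for the most probable class and $\beta_y=(-t,0)$ for the others, where $t=\max\{1,q/(\gamma-q)\}$. Then
\[
F=\frac{q(1-q)(1+t)^2}\gamma-(1-q)(t^2-1).
\]
This equals $4q(1-q)/\gamma$ if $\gamma\geq2q$, and $\gamma(1-q)/(\gamma-q)$ otherwise.

In all cases $|\beta_y|\leq\max\{1,1/(\gamma-1)\}$. Choose one probability vector in each cell of the grid of mesh $2^{-r}$ that meets the simplex, and let $\bar p(\x)$ be the one in the cell of $p(\x,\cdot)$. Put $\lambda_r=2^{-r}\lfloor2^r\lambda\rfloor$ and $b(\x,y)=\sqrt{\lambda_r(\x)}\,\beta_y(\bar p(\x))$. Since $\lambda_r\leq\lambda$, the left side of Eq.~\eqref{eq:cert} is at least $\E[\lambda_rF(p(\x,\cdot),\beta(\bar p(\x)))]$. The function $F$ is Lipschitz in $p$, uniformly over bounded $\beta$, and $\bar a$ is uniformly continuous. So Eq.~\eqref{eq:cert} holds for large $r$.
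\end{proof}

The second lemma is the Cram\'er--Rao bound for regular estimators.

\begin{lem}\label{lem:cr}
If $W$ is $\gamma$-efficient for a class containing $\phi$, then $\J(W,\phi)\geq\I(\phi)/\gamma-o(1)$. In particular, if $W$ is $\gamma$-efficient for $\M_k$ and $b$ is as in Lemma~\ref{lem:lus}, then
\begin{equation}\label{eq:cr}
\min_{|S|\leq k}\J(W,b^jx_S)\geq\I(b^j)/\gamma-o(1),\qquad j=1,2.
\end{equation}
\end{lem}

\begin{proof}
If the claim fails, it fails along a subsequence on which $\I(\phi)\to\I_\infty>0$ and $\J(W,\phi)\to\J_\infty<\I_\infty/\gamma$. Put $T_n=\sqrt n\,\hat\theta$. Pass to a further subsequence on which Definition~\ref{def:eff} applies, $\mathrm{Var}(\phi)\to\sigma^2$, and $(T_n,V(\phi))\xrightarrow{d}(T,V)$ under $\D$.

The tilt of $\D$ by $e^{h\phi/\sqrt n}$ equals $\D_{h,g}$ with
\begin{equation}\label{eq:tilt}
g(\x)=\sqrt n\,\ln\sum_yp(\x,y)e^{h\phi(\x,y)/\sqrt n},\qquad\|g\|_\infty\leq|h|\,\|\phi\|_\infty .
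\end{equation}
The likelihood ratio of the sample is $\exp\{hV(\phi)-h^2\sigma^2/2+o(1)\}$, which is bounded in $L^2$. Let $f$ be smooth and bounded with bounded derivative. Regularity gives $\E f(T+h)=\E[f(T)e^{hV-h^2\sigma^2/2}]$ for all $h$. Differentiating at $h=0$, we get
\[
\E f'(T)=\E[f(T)V]=\lim\E\big[f(T_n)\,\E[V(\phi)\mid W]\big]\leq\big(\J_\infty\,\E f(T)^2\big)^{1/2}.
\]
Take $f(t)=M\tanh((t-\E T)/M)$ and let $M\to\infty$. This gives $1\leq\J_\infty\gamma/\I_\infty$, a contradiction. For Eq.~\eqref{eq:cr}, apply the result to the minimizing sets $S=S_n$, and note that $\I(b^jx_S)=\I(b^j)$.
\end{proof}

\begin{lem}\label{lem:R}
The function $R$ is continuous, increasing and convex on $[0,1]$. For $k\geq3$ we have $0.999<c_k<1$ and $\rho_k^k>0.88$, and
\begin{equation}\label{eq:scalar}
c_k\big(\rho^k+\tau^{k/2}\big)\leq R(\rho+\tau/2)\qquad\text{for }0\leq\rho\leq1,\ 0\leq\tau\leq\rho(1-\rho).
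\end{equation}
\end{lem}

\begin{proof}
The expansion $R(\rho)=\frac1{\ln2}\sum_{l\geq1}\frac{\rho^l}{2l(2l-1)}$ gives the first claim. It also shows that $R(\rho)\geq0.72\rho$, so the minimum in Eq.~\eqref{eq:ck} is attained, and that $R(\rho)/\rho^3$ is convex.

Write $\sqrt\rho=1-2v$. Since $h_2(v)/v\to\infty$ as $v\to0$, we have $c_k<1$. At $v=0.015$ we have $R>0.88$ and $0.83<\rho^3<0.835$. As $R(1)=1$, convexity gives $R(\rho)>\rho^3\geq\rho^k$ for all $v\in[0.015,1/2)$. Hence $\rho_k$ corresponds to some $v<0.015$, and $\rho_k^k>R(\rho_k)>0.88$. For $v\leq0.015$, convexity gives $\rho^3=(1-2v)^6\leq1-11v$. Gibbs' inequality gives $h_2(v)\leq11v+\log(1+2^{-11})$. Thus $R(\rho)\geq\rho^3-0.00071>0.999\rho^3$ in this range, and $c_k>0.999$.

We turn to Eq.~\eqref{eq:scalar}. Suppose that $\rho\leq0.6$. Since $\tau\leq1/4$,
\[
\rho^k+\tau^{k/2}\leq\rho^3+\rho(1-\rho)/2\leq0.56\rho\leq R(\rho).
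\]
Suppose that $\rho>0.6$. Then $\tau\leq\frac23\rho^2$, so $\tau^{k/2-1}\leq0.82\rho^{k-2}\leq\frac k2\rho^{k-1}$. Therefore
\[
\rho^k+\tau^{k/2}\leq\rho^k+k\rho^{k-1}\tau/2\leq(\rho+\tau/2)^k\leq R(\rho+\tau/2)/c_k.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:hidden}}

\begin{proof}
Start with $W$, all the labels and $A=\emptyset$, and repeat the following step. Look for an index $i\notin A$ and a ball of radius $\epsilon d$ that contains $\x_i$ with probability $\pi>n^{-3}$, conditionally on everything recorded so far. If there is none, stop. Otherwise take the first such pair in a fixed order, and record whether $\x_i$ is in the ball. If it is, also record $\x_i$ and add $i$ to $A$. No pair is used twice, so the process stops after a bounded number of steps. Let $\bar W$ be everything recorded. Claim (2) is the stopping condition.

For large $n$ we have $\epsilon\leq1/2$, so a ball has at most $2^{h_2(\epsilon)d}$ points. The outcome of one step therefore has conditional entropy at most
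\[
h_2(\pi)+\pi h_2(\epsilon)d\leq\pi\big[\log(en^3)+h_2(\epsilon)d\big].
\]
The expected sum of the values of $\pi$ over all steps is $\E|A|\leq n$. By the chain rule,
\[
I(X;\bar W)\leq L+n\log K+n\big[\log(en^3)+h_2(\epsilon)d\big]=L+o(nd).
\]
The records are independent, so $I(X;\bar W)\geq\sum_iI(\x_i;\bar W)$. Each term is the expected relative entropy of the posterior of $\x_i$ with respect to $P$. This relative entropy is nonnegative, and it equals $\ell(\x_i)$ when $i\in A$. Claim (1) follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
(1) The bound on the size is immediate. By Eq.~\eqref{eq:score} and Lemma~\ref{lem:lus}, the variables $z_is(\x_i,y_i)/a(\x_i,y_i)$ are uniformly bounded. The density of $\D_{h,g}$ with respect to $\D$ is $1+(hs+g-\E g)/\sqrt n+O(1/n)$, and $\E[s\mid\x]=0$. Therefore, uniformly over bounded $(h,g)$,
\begin{equation}\label{eq:moments}
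\E_{h,g}\frac{zs}a=\frac{h\,\I(\phi)}{\sqrt n}+O\Big(\frac1n\Big),\qquad
\mathrm{Var}_{h,g}\frac{zs}a=\E\frac{s^2}a+o(1)\leq\gamma\,\I(\phi)+o(1).
\end{equation}
Pass to a subsequence on which $\E[s^2/a]$ converges. The central limit theorem for bounded triangular arrays then verifies Definition~\ref{def:eff}.

(2) Take $b$ from Lemma~\ref{lem:lus}, with $|b|\leq B$, and write $b_i=b(\x_i,y_i)$. Take $\bar W$ and $A$ from Proposition~\ref{prop:hidden}, with $\epsilon=3(\ln n)/k$. We claim that
\begin{equation}\label{eq:claim}
J_j:=\frac1n\,\E\sum_{i\in A}(b_i^j)^2\geq\frac{\I(b^j)}\gamma-o(1),\qquad j=1,2.
\end{equation}

Let $S$ contain each coordinate independently with probability $k/(2d)$. Then $\P(|S|\leq k)\to1$, and
\[
\kappa(\x,\x'):=\E_S[x_Sx'_S]=(1-k/d)^{\mathrm{dist}(\x,\x')}\in[0,1].
\]
This is at most $n^{-3}$ when the Hamming distance exceeds $\epsilon d$. Wherever $b\neq0$ we have $P(\x)\leq2^{-2^{-r}d}$. So for large $n$ and every $\x'$,
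\begin{equation}\label{eq:far}
\E\big[|b(\x,y)|\,\kappa(\x,\x')\big]\leq B\big(2^{(h_2(\epsilon)-2^{-r})d}+n^{-3}\big)\leq2Bn^{-3}.
\end{equation}
Write $\E[V(b^jx_S)\mid\bar W]=T_1+T_2-T_3$, where
\[
T_1=\frac1{\sqrt n}\sum_{i\in A}b_i^jx_{i,S},\qquad
T_2=\frac1{\sqrt n}\sum_{i\notin A}\E[b^j_ix_{i,S}\mid\bar W],\qquad
T_3=\sqrt n\,\E[b^jx_S].
\]
Expanding the squares and using Eq.~\eqref{eq:far}, we obtain $\E\,\E_ST_1^2\leq J_j+2B^2n^{-2}$ and $\E_ST_3^2\leq2B^2n^{-2}$. Let primes denote a copy of the data that is conditionally independent given $\bar W$. Proposition~\ref{prop:hidden}(2) gives
\[
\E_ST_2^2\leq\frac{B^2}n\sum_{i,i'\notin A}\E\big[\kappa(\x_i,\x'_{i'})\mid\bar W\big]\leq2B^2n^{-2}.
\]
Hence $\E_S\J(W,b^jx_S)\leq\E_S\J(\bar W,b^jx_S)\leq J_j+o(1)$. Together with Eq.~\eqref{eq:cr}, this proves Eq.~\eqref{eq:claim}.

Since $|b|^2\leq\ell/d+(|b|^2-\lambda)_+$, Proposition~\ref{prop:hidden}(1) gives
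\[
J_1+J_2\leq\frac L{nd}+\E\big(|b|^2-\lambda\big)_++o(1).
\]
Combining this with Eqs.~\eqref{eq:claim} and \eqref{eq:cert}, we get $L/(nd)\geq\E[\bar a\lambda]-\omega-o(1)$. Finally, $\P(\ell>d+t)\leq2^{-t}$ for $t\geq0$, so $nd\,\E[\bar a\lambda]=L_{LUS}-O(n)$. As $\omega$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:info}}

\begin{proof}
Let $\langle u,v\rangle=d^{-1}\sum_lu_lv_l$, with norm $\|\cdot\|$, so that every record has norm one. Let $B\geq1$ be a bound for $|b|$, and fix $\delta\in(0,1/2)$. The letter $C$ denotes constants that depend only on $k$ and $B$. The terms $O(\cdot)$ and $o(1)$ may also depend on $\delta$.

\medskip\noindent
\emph{Step 1: enlarging the summary.} Call $\frac1n\sum_i\E\|\E[\x_i\mid W]\|^2\in[0,1]$ the energy of $W$. If some random variable $Z$ with $I(X;Z\mid W)\leq nd^{1/2}$ raises the energy by more than $d^{-1/4}$, replace $W$ by $(W,Z)$. This can happen at most $d^{1/4}$ times, and it does not decrease $\J$. We may thus assume that no such $Z$ exists, and that $I(X;W)\leq L+nd^{3/4}$.

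Let $(\x'_j,y'_j)_{j\leq n}$ be a copy of the data that is conditionally independent given $W$. Put
\[
u_i=\E[\x_i\mid W],\quad e_i=\x_i-u_i,\quad e'_j=\x'_j-u_j,\quad Q_{ij}=\langle u_i,u_j\rangle,\quad t_{ij}=\langle\x_i,\x'_j\rangle .
\]
Let $\Delta_i$ be the maximum of $\langle e_i,v\rangle$ over the $4n$ vectors $v\in\{\pm\x'_j,\pm u_j:j\leq n\}$, and let $v_i$ attain it. Let $Z$ consist of $X'$ and the $n$ maximizing choices. Then $I(X;Z\mid W)\leq n\log(4n)\leq nd^{1/2}$ for large $n$. The gain in energy is $\frac1n\sum_i\E\|\E[\x_i\mid W,Z]-u_i\|^2$, and $\|v_i\|\leq1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Delta}
\frac1n\sum_i\E\Delta_i=\frac1n\sum_i\E\big\langle\E[\x_i\mid W,Z]-u_i,\,v_i\big\rangle\leq d^{-1/8}.
\end{equation}
The same bound holds for the quantities $\Delta'_j$ defined with the two copies exchanged.

Let $S$ be uniform among the sets of size $k$, and put $\kappa(\x,\x')=\E_S[x_Sx'_S]$. By Parseval's identity, $n\,\E_S|\E[b\,x_S]|^2\leq nB^2/\binom dk\to0$, so the centering in Eq.~\eqref{eq:J} is negligible. The left side of Eq.~\eqref{eq:info} therefore equals
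\begin{equation}\label{eq:replica}
\frac1n\,\E\sum_{i,j}(b_i\cdot b'_j)\,\kappa(\x_i,\x'_j)+o(1).
\end{equation}

\medskip\noindent
\emph{Step 2: pairs with $|t_{ij}|\leq\delta$.} Put $t=\langle\x,\x'\rangle$ and $\Gamma=1+\sqrt d\,|t|$. We use two bounds:
\begin{equation}\label{eq:kernel}
|\kappa-t^k|\leq k^2/d,\qquad|\kappa|\leq C_0\,d^{-k/2}\Gamma^k,\quad C_0=e^{3/2}k^k .
\end{equation}
The first follows by comparing the sampling of $k$ coordinates with and without replacement. For the second, $\binom dk\kappa$ is the coefficient of $z^k$ in $\prod_l(1+x_lx'_lz)$. This product has modulus at most $\exp(d|t||z|+d|z|^2/2)$. Apply Cauchy's estimate on the circle $|z|=1/(\sqrt d\,\Gamma)$, and use $\binom dk\geq(d/k)^k$.

Fix $\x'$ and a component $b^c$ of $b$, and let $\xi=b^c(\x,y)\,\kappa(\x,\x')\,\ind(|t|\leq\delta)$. For $d\geq\delta^{-2}$ and $|t|\leq\delta$ we have $\Gamma/\sqrt d\leq2\delta\leq1$. Since $k\geq3$, this gives $|\xi|\leq2BC_0\delta\,\Gamma^2/d$. With $\zeta=d/(16BC_0\delta)$ we obtain $\zeta|\xi|\leq\Gamma^2/8$. Hoeffding's inequality gives $\E[\Gamma^{2k}e^{\Gamma^2/8}]\leq C$. From $e^z\leq1+z+z^2e^{|z|}$ and Eq.~\eqref{eq:kernel} it follows that
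\[
\E e^{\pm\zeta(\xi-\E\xi)}\leq\exp\big(C\zeta^2d^{-k}\big).
\]
Let $\xi_i(\x')$ be the value of $\xi$ at the $i$-th observation. The exponential moment bound for a maximum over the $2^d$ points $\x'$ and the two signs yields
\begin{equation}\label{eq:capacity}
\E\max_{\x'}\Big|\sum_i\big[\xi_i(\x')-\E\xi_i(\x')\big]\Big|\leq\frac{d+1}\zeta+Cn\zeta d^{-k}\leq C\delta+\frac{Cn}{\delta d^{k-1}}=C\delta+o(1).
\end{equation}
The mean $\E\xi_i(\x')$ differs by at most $2Be^{-\delta^2d/2}$ from $\binom dk^{-1}\sum_{|S|=k}\E[b^cx_S]\,x'_S$. For uniform $\x'$, the latter has $L^2$ norm at most $B/\binom dk=o(1/n)$. Each $\x'_j$ is uniform. Applying these bounds at $\x'=\x'_j$ and averaging over $j$, we see that the pairs with $|t_{ij}|\leq\delta$ contribute at most $C\delta+o(1)$ to Eq.~\eqref{eq:replica}.

\medskip\noindent
\emph{Step 3: pairs with $|t_{ij}|>\delta$.} Put $\mu=d^{-1/3}$ and $m=\lceil2/\delta^2\rceil$. Let $\mathcal E$ be the event that $|\langle\x_i,\x_j\rangle|\leq\mu$ and $|\langle\x'_i,\x'_j\rangle|\leq\mu$ for all $i\neq j$. Then $\P(\mathcal E^c)\leq2n^2e^{-d^{1/3}/2}=o(1/n)$. On $\mathcal E$, Gershgorin's theorem gives
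\begin{equation}\label{eq:bessel}
\sum_{j\in T}\langle v,\x_j\rangle^2\leq(1+m\mu)\|v\|^2\qquad\text{for all $v$ and all $|T|\leq m$},
\end{equation}
and likewise for $X'$. So on $\mathcal E$, for large $n$, each row and each column of $(t_{ij})$ has fewer than $m$ entries exceeding $\delta$ in absolute value. Moreover,
\[
w_i:=\ind(\mathcal E)\sum_j|t_{ij}|^k\,\ind(|t_{ij}|>\delta)\leq1+m\mu .
\]
Now use the first bound in Eq.~\eqref{eq:kernel}, the inequality $|b_i\cdot b'_j|\leq(|b_i|^2+|b'_j|^2)/2$, and the symmetry between the two copies. The pairs with $|t_{ij}|>\delta$ contribute to Eq.~\eqref{eq:replica} at most
\[
\frac1n\sum_i\E\big[|b_i|^2w_i\big]+o(1)\leq\frac1n\sum_i\E w_i+\E\big(|b|^2-1\big)_++o(1).
\]
Since $\delta$ is arbitrary, it remains to prove that
\begin{equation}\label{eq:goal}
\frac{c_k}n\sum_i\E w_i\leq\frac L{nd}+o(1).
\end{equation}

\medskip\noindent
\emph{Step 4: the cost in bits.} Let $N_i=\{j\neq i:|t_{ij}|>\delta\}$ on $\mathcal E$, and $N_i=\emptyset$ otherwise. Put
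\[
r_i=Q_{ii},\qquad\tau_i=\sum_{j\in N_i}Q_{ij}^2,\qquad\eta_i=\mu+\ind(\mathcal E^c)+\sum_{j\in N_i\cup\{i\}}(\Delta_j+\Delta'_j).
\]
Each index belongs to fewer than $m$ of the sets $N_i$, so Eq.~\eqref{eq:Delta} gives $\frac1n\sum_i\E\eta_i\to0$.

We have $t_{ij}-Q_{ij}=\langle e_i,\x'_j\rangle+\langle u_i,e'_j\rangle$, which is at most $\Delta_i+\Delta'_j$ in absolute value. Hence $w_i\leq r_i^k+\tau_i^{k/2}+O(\eta_i)$. Also $|\langle u_i,\x_j\rangle-Q_{ij}|\leq\Delta_j$. So Eq.~\eqref{eq:bessel}, with $v=u_i$ and $T=N_i\cup\{i\}$, gives $r_i^2+\tau_i\leq r_i+O(\eta_i)$. With $\tilde\tau_i=\min\{\tau_i,r_i(1-r_i)\}$, Eq.~\eqref{eq:scalar} now yields
\begin{equation}\label{eq:wR}
c_kw_i\leq R(r_i+\tilde\tau_i/2)+O(\eta_i).
\end{equation}

The term $\tau_i$ measures joint coding of the records. We show that it improves the prediction of $\x_i$ from the other records, and so has to be paid for. Let $N=(N_1,\ldots,N_n)$, and define
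\[
U_i^-=(W,N,\x_1,\ldots,\x_{i-1}),\qquad\tau_i^-=\sum_{j\in N_i,\,j<i}Q_{ij}^2,\qquad\hat{\x}_i=u_i-\sum_{j\in N_i,\,j<i}Q_{ij}e_j .
\]
The quantities $r_i$, $\tau_i^-$ and $\hat{\x}_i$ are functions of $U_i^-$. For $j,j'\in N_i\cup\{i\}$, expanding $\langle\x_j,\x_{j'}\rangle$ gives $\langle e_j,e_{j'}\rangle=\ind(j=j')-Q_{jj'}+O(\eta_i)$. Therefore
\[
\|\x_i-\hat{\x}_i\|^2=1+\tau_i^--\Big\|u_i+\sum_{j\in N_i,\,j<i}Q_{ij}u_j\Big\|^2+O(\eta_i)\leq1-r_i-\tau_i^-+O(\eta_i),
\]
because the squared norm in the middle is at least $r_i+2\tau_i^-$. Put $\sigma_i^-=\|\E[\x_i\mid U_i^-]\|^2$. The conditional mean minimizes the squared error, and its conditional error is $1-\sigma_i^-$. Hence
\begin{equation}\label{eq:sigma}
\sigma_i^-\geq r_i+\tau_i^--O\big(\E[\eta_i\mid U_i^-]\big).
\end{equation}
By subadditivity of entropy over the coordinates and the convexity of $R$,
\[
I(\x_i;U_i^-)\geq\sum_{l=1}^d\E R\big(\E[x_{il}\mid U_i^-]^2\big)\geq d\,\E R(\sigma_i^-).
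\]
The records are independent, so the chain rule gives
\[
d\sum_i\E R(\sigma_i^-)\leq I(X;W,N)\leq L+nd^{3/4}+nm\log(n+1)=L+o(nd).
\]
Repeat the argument with the records in reverse order, to define $\tau_i^+=\tau_i-\tau_i^-$ and $\sigma_i^+$. Averaging the two bounds and using convexity, we get
\[
\frac1n\sum_i\E R\Big(\frac{\sigma_i^-+\sigma_i^+}2\Big)\leq\frac L{nd}+o(1).
\]
By Eq.~\eqref{eq:sigma}, $(\sigma_i^-+\sigma_i^+)/2\geq r_i+\tilde\tau_i/2$, up to a nonnegative error whose expectation, averaged over $i$, tends to zero. Since $R$ is increasing and uniformly continuous on $[0,1]$, Eq.~\eqref{eq:wR} gives Eq.~\eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}

\begin{proof}
(1) Here $\lambda\equiv1$. Take $b$ from Lemma~\ref{lem:lus}. By Eq.~\eqref{eq:cr}, the left side of Eq.~\eqref{eq:info} is at least $[\I(b^1)+\I(b^2)]/\gamma-o(1)$. Then Eq.~\eqref{eq:cert} gives $L/(c_knd)\geq\E\bar a-\omega-o(1)$, and $\omega$ is arbitrary. When $K=2$ and $\gamma\geq2$, one can simply take $b=((-1)^y,0)$, which satisfies Eq.~\eqref{eq:cert} with $\omega=0$.

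(2) Since $\gamma\geq\gamma\rho_k^k\geq2$, the first branch of Eq.~\eqref{eq:lus} applies to both values. The expected number of kept records is therefore $n\,\E\bar a/\rho_k^k$. By Lemma~\ref{lem:lus}(1) the stored residuals are bounded, so each kept record costs $dR(\rho_k)+O(\log d+\log n)$ bits. The size is at most $c_kL_{LUS}+o(nd)$.

The vector $\sigma_i\x_i$ is uniform, and it is independent of the data and of the permutation underlying $\sigma_i$. Hence the coordinatewise product of $\tilde{\x}_i$ and $\x_i$ is independent of the data and has exchangeable coordinates. Their average is at least $\sqrt{\rho_k}$. The first bound in Eq.~\eqref{eq:kernel}, applied with $|S|$ in place of $k$, gives $\nu\geq\rho_k^{k/2}-k^2/d$ for all $|S|\leq k$.

The stored bin determines $\bin_r(\x_i)$ once $\log n\geq r$. Up to rounding errors, which change $\sqrt n\,\hat\theta$ by $O(n^{-1/2})$, each summand of Eq.~\eqref{eq:est} is thus multiplied by an independent bounded factor with mean one and second moment $\nu^{-2}$. The mean in Eq.~\eqref{eq:moments} is unchanged. The variance is at most $\nu^{-2}\gamma\rho_k^k\,\I(\phi)+o(1)\leq\gamma\,\I(\phi)+o(1)$. We conclude as in Theorem~\ref{thm:main}(1).

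(3) Let $r_n\to\infty$, and let $M$ be the number of pairs $(\beta,c)$ of a bin at level $r_n$ and a class. For each pair and each $|S|\leq k$, store
\[
\frac1{\sqrt n}\sum_i\ind\big(\bin_{r_n}(\x_i)=\beta\big)\big[\ind(y_i=c)-p(\x_i,c)\big]x_{i,S},
\]
rounded to a multiple of $M^{-2}$. Each of these numbers has second moment at most one, so a prefix code for the integers stores it in $O(\log M)$ bits on average. The size is $O(d^kM\log M)$, which is $o(nd)$ if $r_n$ grows slowly enough. For any model in $\M_k$, the analyst recovers $n^{-1/2}\sum_is(\x_i,y_i)$ with error $O(1/M)$. This gives the estimator \eqref{eq:est} with $a\equiv1$, whose asymptotic variance is $1/\I_\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

\begin{proof}
For the LUS summary, Eq.~\eqref{eq:minimax} follows from Eq.~\eqref{eq:moments} along subsequences on which $\I(\phi)$ stays away from zero. Along subsequences on which $\I(\phi)\to0$, use $\hat\theta=0$.

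For the lower bound, take $b$ from Lemma~\ref{lem:lus}, and $\bar W$ and $A$ from Proposition~\ref{prop:hidden} with $\epsilon=0$. It suffices to prove Eq.~\eqref{eq:claim}, because the last paragraph of the proof of Theorem~\ref{thm:main} then applies unchanged. Fix $j$, and write $b$ and $J$ for $b^j$ and $J_j$.

Let $\chi$ be a uniformly random function from the cube to $\{-1,1\}$. Consider the model $\phi=b\chi$, which has $\I(\phi)=\I(b)$, and tilt $\D$ by $e^{h\phi/\sqrt n}$ as in Eq.~\eqref{eq:tilt}. Let $\Lambda_h$ be the likelihood ratio of the sample. The expectations below are taken at $h=0$, where $\chi$ is independent of the data and of $\bar W$. The law of $(\chi,\bar W)$ at $h$ has density $\E[\Lambda_h\mid\chi,\bar W]$.

Let $\mathcal F$ be the event that the records with $b_i\neq0$ are distinct. Then $\P(\mathcal F^c)\leq n^22^{-2^{-r}d}\to0$. Put $t_i=\tanh(hb_i/\sqrt n)$ and
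\[
\Pi_{in}=\prod_{i\in A}\big(1+t_i\chi(\x_i)\big),\qquad\Pi_{out}=\prod_{i\notin A}\big(1+t_i\chi(\x_i)\big).
\]
If two records in $A$ with $b_i\neq0$ coincide, redefine $\Pi_{in}=1$. Then $\Pi_{in}$ is a function of $(\chi,\bar W)$ whose mean over $\chi$ is one. We show that for each fixed $h$,
\begin{equation}\label{eq:tv}
\E\big|\E[\Lambda_h\mid\chi,\bar W]-\Pi_{in}\big|\to0 .
\end{equation}

On $\mathcal F$ we have
\[
\Lambda_h=\Pi_{in}\Pi_{out}\cdot\frac{\prod_i\cosh(hb_i/\sqrt n)}{\big(\E[e^{hb\chi/\sqrt n}\mid\chi]\big)^n}.
\]
The variable $\E[b\chi\mid\chi]$ has second moment at most $B^22^{-2^{-r}d}=o(1/n)$. So the numerator and the denominator both equal $\exp\{h^2\E b^2/2+o_p(1)\}$. The variables $\Lambda_h$ and $\ind(\mathcal F)\Pi_{in}\Pi_{out}$ are bounded in $L^2$, so their difference tends to zero in $L^1$. Also $\E[\ind(\mathcal F^c)\Pi_{in}]=\P(\mathcal F^c)\to0$.

It remains to treat $\Xi=\ind(\mathcal F)\Pi_{in}(\Pi_{out}-1)$. Let $\Xi'$ be computed with the same $\chi$ from a copy of the data that is conditionally independent given $\bar W$. Then $\E(\E[\Xi\mid\chi,\bar W])^2=\E[\Xi\,\Xi']$. Given $\bar W$ and both datasets, the mean of $\Xi\,\Xi'$ over $\chi$ is bounded by a constant. It is zero unless $\x_i=\x'_{i'}$ for some $i,i'\notin A$, since otherwise, on $\mathcal F$, the factor $\Pi_{out}-1$ is centered and independent of the other factors. By Proposition~\ref{prop:hidden}(2), such a coincidence has probability at most $1/n$. This proves Eq.~\eqref{eq:tv}.

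Under the densities $\Pi_{in}$, the law of $\bar W$ does not depend on $h$. Given $\bar W$, the signs $\chi(\x_i)$ with $i\in A$ and $b_i\neq0$ are independent with means $t_i$, except on the event where $\Pi_{in}$ was redefined. The Fisher information of this family is therefore at most $\frac1n\E\sum_{i\in A}b_i^2(1-t_i^2)\leq J$. The van Trees inequality \cite{gill1995} states that, in a smooth family with Fisher information at most $J$, every estimator of $h$ has mean squared error at least $(J+\pi^2/H^2)^{-1}$ under the prior $H^{-1}\cos^2(\pi h/2H)$ on $[-H,H]$.

Estimators can be truncated to $[-H,H]$, which makes the loss bounded. By Eq.~\eqref{eq:tv} and dominated convergence, the same lower bound holds, up to $o(1)$, for the true laws of $(\chi,\bar W)$. So for some deterministic sequence $\chi=\chi_n$, every estimator based on $W$ has worst-case risk at least $(J+\pi^2/H^2)^{-1}-o(1)$ over the tilts with $|h|\leq H$. By Eq.~\eqref{eq:tilt}, these tilts are covered by Eq.~\eqref{eq:minimax} with $H\max\{1,B\}$ in place of $H$. Hence $\I(b)\leq\gamma(J+\pi^2/H^2)+o(1)$. Letting $H\to\infty$ gives Eq.~\eqref{eq:claim}.
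\end{proof}

\end{document}
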